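# On the Expected Acceptance Rate of Hamiltonian Assisted Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact acceptance rates under Gaussian targets are a common guide for tuning Markov chain Monte Carlo algorithms. For Hamiltonian assisted Metropolis sampling (HAMS) with a univariate Gaussian target, Song and Tan (2021) expressed the expected acceptance rate as an arctangent function of the expected energy change, provided that a tuning parameter $\phi$ takes its default value. We give a short proof from the definition of the algorithm. A difference of squares writes the energy change as a product of two Gaussian variables. Volume preservation then forces this product to be distributed as the energy change of random walk Metropolis, so that no variance or correlation needs to be computed. For nonsingular noise the proof works for every $\phi$, and we deduce that the default value maximizes the expected acceptance rate. We also give short proofs for the stationary variance, the optimal spectral radius, and the small step size limit.

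**Key words and phrases.** Acceptance rate; Hamiltonian Monte Carlo; Langevin dynamics; Markov chain Monte Carlo; Random walk Metropolis.

## 1 Introduction

Many algorithms for sampling from a density $\pi(x)\propto\exp\{-U(x)\}$ introduce a momentum $u$ and work with

$$
\pi(x,u)\propto \exp\{-H(x,u)\},\qquad H(x,u)=U(x)+|u|^2/2 . \tag{1}
$$

Examples are Hamiltonian Monte Carlo (HMC) (Duane et al., 1987) and Hamiltonian assisted Metropolis sampling (HAMS) (Song and Tan, 2020). As in random walk Metropolis (RWM), a proposal is accepted with probability $\alpha=\min(1,e^{-\Delta})$, where $\Delta$ is the change in a suitable energy.

Under a univariate Gaussian target, all three methods are known to satisfy, in stationarity,

$$
\mathrm E[\alpha]=1-\frac2\pi\arctan\sqrt{\frac{\mathrm E[\Delta]}{2}} . \tag{2}
$$

For RWM with target $\mathcal N(0,1)$ and increments $\mathcal N(0,b^2)$, this is the classical rate $(2/\pi)\arctan(2/b)$ (Gelman et al., 1996; Sherlock and Roberts, 2009). For HMC it is Theorem 1 of Calvo et al. (2021). For HAMS it is Proposition 4 of Song and Tan (2021). That paper labels no result as a theorem. We take this proposition as its main result, since it rests on the longest chain of supporting results and underlies the comparison with other Metropolized integrators. Our numbering and comparisons refer to the arXiv version. We have not compared with the proofs in the journal version (Song and Tan, 2022).

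The proof of Song and Tan, which is the only one we know for HAMS, has four parts.

- The energy change is factored, by substituting coordinatewise formulas for the momentum, the backward noise, and the inverse noise variance (their Corollary 2).
- Generalized reversibility converts $\mathrm E[\alpha]$ into probabilities for the sign of $\Delta$ (their Lemma 1).
- A bivariate normal orthant probability is evaluated (their Lemma S1).
- The correlation $\rho$ of the two factors is computed, cases are separated by its sign, and a further calculation shows that $\rho^2=\mathrm E[\Delta]/(2+\mathrm E[\Delta])$.

In this article, we first give a simpler proof (Section 3). The factorization becomes one difference of squares. The other three parts are replaced by a short lemma, which needs no information about the variances or correlation of the factors. Second, because the proof does not use the default value of the parameter $\phi$, we obtain (2) for all $\phi$ and show that the default is optimal (Section 4). Finally, we give short proofs of three other results of Song and Tan (Section 5). The main proof is contained in Sections 7.1–7.3 and relies on no cited result.

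Several ingredients are borrowed. The identity $\mathrm E[e^{-\Delta}]=1$ is due to Creutz (1988). Its use to relate the mean and variance of an asymptotically Gaussian energy error is standard for HMC (Gupta et al., 1990; see also Beskos et al., 2013). We apply it to an exact product of Gaussian variables. Computing the RWM rate by conditioning on the increment follows Sherlock and Roberts (2009). The unit Jacobian of HAMS and the product form for the default $\phi$ were observed by Song and Tan (2021).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_1,e_2$ for the standard basis of $\mathbb R^2$, and $n(\cdot)$ for the $\mathcal N(0,1)$ density. Matrix inequalities are in the positive semi-definite order. Jointly Gaussian variables may be degenerate.

## 2 Review of HAMS

The tuning parameters are a scalar $\phi$ and a matrix $A$ with $0\le A\le 2I$. Write

$$
A=\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix},\qquad B=2I-A,\qquad \Sigma=AB=2A-A^2 .
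$$

For a multivariate target, each entry stands for that multiple of an identity matrix. Starting from $(x_0,u_0)$, HAMS draws an independent noise $Z_0\sim\mathcal N(0,\Sigma)$ and computes in turn

$$
\tilde Z=Z_0-Ap_0,\qquad\text{where } p_0=\begin{pmatrix}\nabla U(x_0)\\-u_0\end{pmatrix}, \tag{3}
$$

$$
x^*=x_0+\tilde Z^{(1)}, \tag{4}
$$

$$
u^*=-u_0+\tilde Z^{(2)}+\phi\{\tilde Z^{(1)}+\nabla U(x_0)-\nabla U(x^*)\}, \tag{5}
$$

$$
Z^*=\tilde Z-Ap^*,\qquad\text{where } p^*=\begin{pmatrix}\nabla U(x^*)\\u^*\end{pmatrix}. \tag{6}
$$

These are equations (9)–(12) of Song and Tan (2021) in vector form. The chain moves to $(x^*,u^*)$ with probability $\alpha=\min(1,e^{-\Delta G})$, and otherwise to $(x_0,-u_0)$. For nonsingular $\Sigma$,

$$
\Delta G=G(x^*,u^*,Z^*)-G(x_0,u_0,Z_0),\qquad G(x,u,Z)=H(x,u)+\tfrac12Z^{\mathrm T}\Sigma^{-1}Z . \tag{7}
$$

The default value of $\phi$, defined when $a_1<2$, is $\phi_0=a_2/(2-a_1)$.

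In the versions called HAMS-A and HAMS-B, $\Sigma$ is singular and (7) does not apply. For singular $\Sigma$, Song and Tan (2021, Algorithms 1 and 2) use $\phi=\phi_0$ and

$$
\Delta G=U(x^*)-U(x_0)+\frac{s^{\mathrm T}\{a_1s-2(a_2u_0+Z_0^{(1)})\}}{2(2-a_1)},\qquad s=\nabla U(x_0)+\nabla U(x^*). \tag{8}
$$

We use (8) only as the definition of the algorithm in the singular case. Throughout, "in stationarity" means that $(x_0,u_0)$ has density (1).

## 3 Expected acceptance rate under univariate Gaussian

Consider the target $\mathcal N(0,\gamma^{-1})$ with $\gamma>0$, so that $\nabla U(x)=\gamma x$. The first lemma gives the two properties of HAMS that lead to (2).

**Lemma 1.** *Let the target be $\mathcal N(0,\gamma^{-1})$ and let $\Sigma$ be nonsingular. For any $\phi$, with $q=(1,-\phi)^{\mathrm T}$,*

$$
\Delta G=(\gamma-1)(x^*-x_0)\left\{q^{\mathrm T}B^{-1}(p^*+p_0)-\frac\gamma2(x^*+x_0)\right\}. \tag{9}
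$$

*Moreover, $\mathrm E[e^{-\Delta G}]=1$ in stationarity.*

For (2), it matters only that (9) is a product of two linear functions of $(x_0,u_0,Z_0)$, as the second lemma shows.

**Lemma 2.** *Let $\Delta$ be a product of two jointly Gaussian variables with mean zero, and assume that $\mathrm E[e^{-\Delta}]=1$. Then, for some $b\ge0$, $\Delta$ has the same distribution as*

$$
\tfrac12(W+bX)^2-\tfrac12W^2, \tag{10}
$$

*where $W$ and $X$ are independent $\mathcal N(0,1)$. Moreover, $\alpha=\min(1,e^{-\Delta})$ satisfies (2).*

Expression (10) is the energy change of RWM for a standard Gaussian target, with current state $W$ and increment $bX$. Together, the two lemmas give the main result.

**Proposition 1.** *Let the target be $\mathcal N(0,\gamma^{-1})$. Assume that $\phi=\phi_0$, or that $\Sigma$ is nonsingular and $\phi$ is arbitrary. Then, in stationarity,*

$$
\mathrm E[\alpha]=1-\frac2\pi\arctan\sqrt{\frac{\mathrm E[\Delta G]}2}. \tag{11}
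$$

*If $\phi=\phi_0$, then in addition*

$$
\mathrm E[\Delta G]=\frac{a_1^3\gamma(\gamma-1)^2}{2(2-a_1)} . \tag{12}
$$

The case $\phi=\phi_0$ is Proposition 4 of Song and Tan (2021), including HAMS-A and HAMS-B. Formula (12) is the one from which they obtain expansions in the step size.

Lemma 2 also explains why (2) recurs. For Metropolized BAOAB, ABOBA and BP, Song and Tan find an energy change of product form and then calculate a correlation for each method. These maps preserve volume, so Lemma 2 makes the three calculations unnecessary for (2). For univariate Gaussian HMC with a linear volume-preserving integrator, the energy error is a quadratic form in two variables. It cannot be definite, because $\mathrm E[e^{-\Delta}]=1$. Hence it factors over the reals, and Lemma 2 gives the formula of Calvo et al. (2021).

## 4 Optimality of the default choice of $\phi$

Song and Tan (2021, Proposition 2) select $\phi_0$ because it minimizes certain leading coefficients of $\Delta G$ as a polynomial in $\gamma$. Since (11) holds for all $\phi$, the choice can instead be judged by the acceptance rate.

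**Corollary 1.** *Let the target be $\mathcal N(0,\gamma^{-1})$ and let $\Sigma$ be nonsingular. In stationarity,*

$$
\mathrm E[\Delta G]=(\gamma-1)^2\left\{\frac{a_1^3\gamma}{2(2-a_1)}+\frac{a_1(2-a_1)(2-a_1+a_1\gamma)}{\det B}\,(\phi-\phi_0)^2\right\}. \tag{13}
$$

*Consequently, for fixed $A$ and every $\gamma\ne1$, $\phi_0$ is the unique maximizer of $\mathrm E[\alpha]$.*

## 5 Further properties of the proposal

We now consider the proposal iterated without acceptance-rejection. The following three results are Propositions 3, 5 and 1 of Song and Tan (2021), respectively. None is needed for Proposition 1 above.

**Stationary variance.** The original proof solves a matrix equation for the variance. We read the answer from a conserved modified energy, as is customary for the leapfrog scheme on a harmonic oscillator (e.g., Bou-Rabee and Sanz-Serna, 2018).

**Proposition 2.** *Let the target be $\mathcal N(0,\gamma^{-1})$, with $\phi=\phi_0$, $0<a_1<2$ and $a_1\gamma<2$. Then the proposal leaves $\mathcal N(0,V)$ invariant, where*

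$$
V=\operatorname{diag}\left(\frac{2-a_1}{\gamma(2-a_1\gamma)},\,1\right).
$$

*For nonsingular $\Sigma$, this is the only invariant distribution.*

The condition $a_1\gamma<2$, implicit in the original statement, is needed for $V$ to be a variance matrix.

**Convergence rate.** For the target $\mathcal N(0,1)$, the proposal is $(x^*,u^*)^{\mathrm T}=\Phi(x_0,u_0)^{\mathrm T}+Z_0$, where

$$
\Phi=(I-A)\begin{pmatrix}1&0\\0&-1\end{pmatrix}=\begin{pmatrix}1-a_1&a_2\\-a_2&a_3-1\end{pmatrix}. \tag{14}
$$

**Proposition 3.** *Fix $0<a_1<2$ and $\nu\ge0$ with $\nu\le a_1\le1+\nu$. Among matrices $0\le A\le2I$ with $a_2^2=\nu a_3$, the spectral radius of $\Phi$ is smallest at*

$$
a_3^*=\left(\sqrt{\nu+2-a_1}-\sqrt\nu\right)^2,
$$

*where it equals $|a_3^*-a_1|/2$.*

The original proof determines the sign of a derivative in several cases. Ours evaluates the characteristic polynomial at one point and applies the triangle inequality.

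**SDE limit.** For a step size $\epsilon$ and fixed $\eta_1,\eta_2\ge0$, put $c_i=e^{-\eta_i\epsilon/2}$ and take

$$
a_1=2-c_1(1+\sqrt{1-\epsilon^2}),\quad a_2=\epsilon\sqrt{c_1c_2},\quad a_3=c_2(1+\sqrt{1-\epsilon^2}),\quad\phi=O(\epsilon). \tag{15}
$$

Write $y=(x,u)$ as a column vector, and let $C=\begin{pmatrix}\eta_1&-1\\1&\eta_2\end{pmatrix}$.

**Proposition 4.** *Consider a target in any dimension with $\nabla^2U$ bounded. Under (15), as $\epsilon\to0$ and uniformly for fixed starting points $y_0$ in bounded sets,*

$$
\mathrm E[y^*-y_0]=-\epsilon C\nabla H(y_0)+O(\epsilon^{3/2}),\qquad \mathrm{Var}(y^*)=\epsilon(C+C^{\mathrm T})+O(\epsilon^2),
$$

*and $\mathrm E|y^*-y_0|^4=O(\epsilon^2)$.*

Thus the proposal agrees to leading order with an Euler step for the stochastic differential equation (SDE)

$$
\mathrm dy_t=-C\nabla H(y_t)\,\mathrm dt+(C+C^{\mathrm T})^{1/2}\,\mathrm dW_t,
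$$

where $W_t$ is a standard Brownian motion. This is the sense in which Song and Tan establish the limit. Our proof follows theirs, except that a matrix identity replaces the entrywise expansion of $\Sigma$.

## 6 Conclusion

The arctangent formula for HAMS follows from two facts: the energy change is a product of two linear forms, and the update preserves volume. These facts determine the distribution of the energy change up to one parameter, and it is the distribution arising in random walk Metropolis. The argument is univariate. For a multivariate Gaussian target the energy change is a sum of such products, to which Lemma 2 does not apply.

## 7 Technical details

### 7.1 Proof of Lemma 1

Put $r=(\gamma-1)(x^*-x_0)$. Equations (4) and (5) give

$$
\tilde Z=p^*-p_0-rq . \tag{16}
$$

By (3) and (6), $Z_0=\tilde Z+Ap_0$ and $Z^*=\tilde Z-Ap^*$. Hence

$$
Z^*-Z_0=-A(p^*+p_0),\qquad Z^*+Z_0=B(p^*-p_0)-2rq .
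$$

Since $A\Sigma^{-1}=B^{-1}$, the noise term in $G$ changes by

$$
\tfrac12(Z^*-Z_0)^{\mathrm T}\Sigma^{-1}(Z^*+Z_0)=-\tfrac12(|p^*|^2-|p_0|^2)+r\,q^{\mathrm T}B^{-1}(p^*+p_0).
$$

At both endpoints $H=\frac12|p|^2-\frac12\gamma(\gamma-1)x^2$, so $H$ changes by

$$
\tfrac12(|p^*|^2-|p_0|^2)-\tfrac\gamma2\,r\,(x^*+x_0).
$$

Adding the two changes gives (9).

For this target, (5) reads $u^*=-u_0+\tilde Z^{(2)}+\phi(1-\gamma)\tilde Z^{(1)}$. Each of (3)–(6) therefore replaces one of $x,u,Z$ by plus or minus itself, added to a linear function of the other two. So the map $(x_0,u_0,Z_0)\mapsto(x^*,u^*,Z^*)$ is linear and preserves volume. In stationarity, $(x_0,u_0,Z_0)$ has density $ce^{-G}$ for a constant $c$, and a change of variables gives

$$
\mathrm E[e^{-\Delta G}]=\int ce^{-G(x^*,u^*,Z^*)}\,\mathrm dx_0\,\mathrm du_0\,\mathrm dZ_0=1. \qquad\square
$$

### 7.2 Proof of Lemma 2

Regressing the second factor on the first, we may write $\Delta=X(aX+bW)$ in distribution, with $X,W$ independent $\mathcal N(0,1)$ and $b\ge0$. Integrating out $W$ gives

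$$
1=\mathrm E[e^{-\Delta}]=\mathrm E\big[e^{(b^2/2-a)X^2}\big].
$$

This forces $a=b^2/2$. Hence (10) holds and $\mathrm E[\Delta]=b^2/2$.

By (10), $e^{-\Delta}=n(W+bX)/n(W)$. Two normal densities with unit variance cross midway between their means, so

$$
\mathrm E[\alpha\mid X]=\int\min\{n(w),\,n(w+bX)\}\,\mathrm dw=\mathrm P\big(|W|>\tfrac b2|X|\;\big|\;X\big).
$$

Thus $1-\mathrm E[\alpha]$ is the probability that $(X,W)$ falls in the double wedge $|W|\le\frac b2|X|$. The wedge has total angle $4\arctan(b/2)$, and the direction of $(X,W)$ is uniform. Therefore $1-\mathrm E[\alpha]=(2/\pi)\arctan(b/2)$, which is (2). $\square$

### 7.3 Proof of Proposition 1

Let $\Sigma$ be nonsingular. Both factors in (9) are linear in the mean-zero Gaussian vector $(x_0,u_0,Z_0)$, so Lemmas 1 and 2 give (11).

It remains to prove (12) and to treat singular $\Sigma$. Let $\phi=\phi_0$. By (3) and (4),

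$$
x^*=(1-a_1\gamma)x_0+\xi,\qquad \xi=a_2u_0+Z_0^{(1)}\sim\mathcal N\big(0,\,a_1(2-a_1)\big), \tag{17}
$$

with $\xi$ independent of $x_0$. Moreover,

$$
\Delta G=\kappa\,(x^{*2}-x_0^2),\qquad \kappa=\frac{a_1\gamma(\gamma-1)}{2(2-a_1)} . \tag{18}
$$

For nonsingular $\Sigma$, this follows from (9), because $q=Be_1/(2-a_1)$. For singular $\Sigma$, it follows from (8), where the expression in braces equals $(a_1\gamma-2)(x^*-x_0)$ by (17).

From (17), $\mathrm E[x^{*2}-x_0^2]=a_1^2(\gamma-1)$, which gives (12). Also, by (17) and (18), the distribution of $\Delta G$ depends only on $(a_1,\gamma)$. If $0<a_1<2$, it is therefore the same as for $A=a_1I$, where $\Sigma$ is nonsingular and (11) has been proved. If $a_1=0$, then $\Delta G=0$ and both sides of (11) equal 1. $\square$

### 7.4 Proof of Corollary 1

Put $\delta=\gamma-1$, $h=\phi-\phi_0$ and $D=x^*-x_0=(Z_0-Ap_0)^{\mathrm T}e_1$. Then $q=Be_1/(2-a_1)-he_2$, and (9) becomes

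$$
\Delta G=\kappa(x^{*2}-x_0^2)-\delta h\,D\,e_2^{\mathrm T}B^{-1}(p^*+p_0).
$$

The first term has expectation (12), since $x^*$ does not involve $\phi$.

For the second term, (3) and (16) give $p^*+p_0=Z_0+Bp_0+\delta Dq$. Since $\mathrm{Var}(p_0)=I+\delta e_1e_1^{\mathrm T}$,

$$
\mathrm E[(Z_0+Bp_0)D]=B\{I-\mathrm{Var}(p_0)\}Ae_1=-\delta a_1Be_1 .
$$

This vector is annihilated by $e_2^{\mathrm T}B^{-1}$. The second term therefore has expectation

$$
-\delta^2h\,\mathrm E[D^2]\,e_2^{\mathrm T}B^{-1}q=\delta^2h^2\,\mathrm E[D^2]\,\frac{2-a_1}{\det B}.
$$

By (17), $\mathrm E[D^2]=a_1(2-a_1+a_1\gamma)$, and (13) follows. Nonsingularity of $\Sigma$ implies $0<a_1<2$ and $\det B>0$, so the coefficient of $h^2$ is positive for $\gamma\neq1$. The last assertion follows because (11) is strictly decreasing in $\mathrm E[\Delta G]$. $\square$

### 7.5 Proof of Proposition 2

Let $\Sigma$ be nonsingular. By (18), the volume-preserving map (3)–(6) conserves $G-\kappa x^2$. It therefore preserves the density proportional to $\exp(-G+\kappa x^2)$. Since $\gamma-2\kappa=\gamma(2-a_1\gamma)/(2-a_1)>0$, this is the density of independent $(x,u)\sim\mathcal N(0,V)$ and $Z\sim\mathcal N(0,\Sigma)$. Invariance follows.

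For uniqueness, write the proposal as $y^*=Fy_0+\zeta$, where $\zeta$ is an invertible linear function of $Z_0$. Then $V-FVF^{\mathrm T}=\mathrm{Var}(\zeta)$ is positive definite, so $F^{\mathrm T}$ is a strict contraction in the norm defined by $V$. Hence $F^j\to0$ as $j\to\infty$, and two chains driven by the same noise approach each other. Any two invariant distributions therefore coincide.

For singular $\Sigma$, apply invariance to $(1-t)A+ta_1I$ and let $t\downarrow0$. The matrix $V$ is unchanged, and the variance of $y^*$ is continuous in $t$. $\square$

### 7.6 Proof of Proposition 3

Put $m=1-a_1+\nu\ge0$ and $R=\sqrt{\nu(1+m)}$. For every $a_3$, the eigenvalues $\lambda_1,\lambda_2$ of $\Phi$ satisfy

$$
(m-\lambda_1)(m-\lambda_2)=\det(mI-\Phi)=\nu(m+1-a_3)+\nu a_3=R^2 .
$$

So some eigenvalue is at distance at most $R$ from $m$, and some eigenvalue is at distance at least $R$. By the triangle inequality, the spectral radius is at least $|m-R|$.

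At $a_3=a_3^*$, the trace of $\Phi$ is $a_3^*-a_1=2(m-R)$. The numbers $m-\lambda_1$ and $m-\lambda_2$ then have sum $2R$ and product $R^2$. Hence $\lambda_1=\lambda_2=m-R$, and the bound is attained.

Finally, $0<a_3^*\le(\sqrt{1+m}-\sqrt\nu)(\sqrt{1+m}+\sqrt\nu)=2-a_1$. Thus $0<\operatorname{tr}A\le2$ and $\det A=a_3^*(a_1-\nu)\ge0$, which give $0\le A\le2I$. $\square$

### 7.7 Proof of Proposition 4

Put $M=I-\Phi$, with $\Phi$ as in (14). Equations (3)–(5) read

$$
y^*-y_0=-M\nabla H(y_0)+Z_0+\begin{pmatrix}0\\w\end{pmatrix},\qquad w=\phi\{x^*-x_0+\nabla U(x_0)-\nabla U(x^*)\}.
$$

By (15), $M=\epsilon C+O(\epsilon^2)$. Since $\Phi\Phi^{\mathrm T}=(I-A)^2$,

$$
\Sigma=I-\Phi\Phi^{\mathrm T}=M+M^{\mathrm T}-MM^{\mathrm T}=\epsilon(C+C^{\mathrm T})+O(\epsilon^2).
$$

Hence $Z_0$ and $x^*-x_0$ are $O(\epsilon^{1/2})$ in $L^4$, uniformly for bounded $y_0$. Because $\nabla U$ is Lipschitz and $\phi=O(\epsilon)$, the term $w$ is $O(\epsilon^{3/2})$ in $L^4$. The three estimates follow, using the Cauchy–Schwarz inequality for the covariance of $Z_0$ and $w$. $\square$
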